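\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{asm}{Anchored Scales Mechanism (ASM)}
\newtheorem*{pbm}{Priority Ball Mechanism (PBM)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Strategyproof Group-Fair Location of Several Facilities on the Line:\\ A Constant Ratio for Two and a Lower Bound of $k$ for $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strategyproof mechanisms that locate $k$ facilities for agents in $m$ publicly known groups, in order to minimize the maximum total or the maximum average group cost. For two facilities on the line, we give a randomized mechanism that is strategyproof in expectation and whose approximation ratio is an absolute, though very large, constant. It works for any number of groups, and for every monotone norm of the agents' costs. We then show that no constant works for all $k$. With sufficiently many groups, no randomized strategyproof mechanism on the line beats the ratio $k$, even if it may open any fixed number of extra facilities. Without extra facilities, $m$ groups give a lower bound of $\frac12\min\{k,\lfloor\log_2 m\rfloor\}$. Over finite ultrametric spaces and arbitrary groups, the optimal ratio is exactly $k+1$, and a deterministic mechanism attains it.
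\end{abstract}

\section{Introduction}

In facility location problems without money, agents report their locations, and a mechanism must place facilities near them without rewarding false reports \cite{PT}. Zhou, Li and Chan \cite{ZLC} asked whether such a mechanism can also be fair to groups of agents. They studied the maximum total group cost ($mtgc$) and the maximum average group cost ($magc$), and obtained constant approximation ratios for one facility on the line. The optimal deterministic ratio there is now known to be $2$ (see \cite{GZ}).

A planner usually has several facilities, and must then also decide which communities receive one. Deterministic mechanisms do this badly. Their ratio is linear in the number $n$ of agents for two facilities, and for three it is unbounded if they are anonymous \cite{FT14,GZ}. Guo and Zhou \cite{GZ} therefore propose randomized mechanisms as the next direction. The classical objectives give reason for optimism. Randomization yields the ratio $4$ for the social cost with two facilities \cite{Lu}, and the ratio $2$ for the maximum cost with any number of facilities on the line \cite{FT16}. We ask how much of this survives under group fairness.

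\paragraph{Key Challenges and Contribution.}
The known constant-ratio mechanisms for the social cost sample agents in proportion to distances. This does not suit group objectives, under which one group with a large stake must outweigh any number of groups with small stakes. A mechanism has to react sharply to the worst-off group, and sharp reactions invite manipulation. With many facilities there is a second difficulty. A group can lose a little at many places, and a mechanism that compensates it at one place rewards the members there for inventing losses elsewhere.

We overcome the first difficulty for two facilities and show that the second cannot be overcome. Table~\ref{tab} lists the results.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\toprule
Setting & Upper bound & Lower bound\\
\midrule
Line, $k=2$ & $O(1)$, randomized & $2$\\
Line, any $k$, unrestricted $m$ & & $k$\\
Line, any $k$, given $m$ & & $\frac12\min\{k,\lfloor\log_2m\rfloor\}$\\
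Finite ultrametrics, any $k$ & $k+1$, deterministic & $k+1$\\
\bottomrule
\end{tabular}
\caption{Results for $mtgc$ and $magc$. Only the third row restricts $m$. The lower bounds apply to randomized mechanisms and hold up to any $\varepsilon>0$.}
\label{tab}
\end{table}

\begin{itemize}
\item For two facilities on the line, the Anchored Scales Mechanism has a constant ratio for every monotone norm (Theorem~\ref{thm:two}). This includes $mtgc$, $magc$, weighted and overlapping groups, and all $L_p$ norms. For $mtgc$, the earlier bounds we know of grow with the instance: $n-1$ from \cite{GZ}, and $4m$ as a consequence of \cite{Lu}. Our constant is $2^{43}$, so the result is qualitative.
\item For $k$ facilities on the line, the ratio must grow linearly in $k$ when there are enough groups, and no fixed number of extra facilities prevents this (Theorem~\ref{thm:lb}). With exactly $k$ facilities, $2^k$ groups suffice for a linear bound (Theorem~\ref{thm:log}). This separates group fairness from individual fairness, where the ratio stays at most $2$. To our knowledge, the earlier randomized lower bounds for these objectives were constants.
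\item In finite ultrametric spaces, which model nested regions, the Priority Ball Mechanism has ratio $k+1$ (Theorem~\ref{thm:ultra}). Neither randomization nor a fixed number of extra facilities improves this in the worst case (Theorem~\ref{thm:lb}).
\end{itemize}

We do not obtain an upper bound depending only on $k$ for $k\ge3$ on the line.

\paragraph{Related Work.}
The closest works are \cite{ZLC,GZ}. Our first facility is drawn from a largest group, an idea from the majority group mechanism of \cite{ZLC}. Our medians are randomly biased, local versions of the Balanced mechanism of \cite{GZ}. Fixing one facility at a random agent comes from Lu et al.\ \cite{Lu}, as does the lemma on co-located agents in our lower bounds. For the social cost, Aziz et al.\ \cite{AMS} recently obtained the ratio $8$ with three facilities on the line; see also \cite{Jia}. Norm objectives for a single facility are studied in \cite{FSY,CLW}. Without incentives, minimizing $magc$ is known as socially fair $k$-median \cite{MV}. Our lower bounds adapt the halving adversary of Azar, Naor and Rom \cite{ANR} for online load balancing. The new observation is that strategyproofness exposes a mechanism to this adversary even though the mechanism sees the whole input.

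\section{Preliminary}

\subsection{Group-Fair $k$-Facility Location Problems}

There are $n$ agents, publicly partitioned into groups $G_1,\dots,G_m$. Agent $i$ has a private location $x_i$ in a metric space, which is the real line unless we say otherwise. A mechanism maps a profile $x$ to a possibly random nonempty set $F(x)$ of at most $k$ facilities. The cost of agent $i$ is the distance $c_i=d(x_i,F)$ to the nearest facility. Write $D(z;x)=\E\,d(z,F(x))$.

\begin{definition}
A mechanism is \textbf{strategyproof} (in expectation) if $D(x_i;x)\le D(x_i;x')$ whenever $x'$ differs from $x$ only in the report of agent $i$.
\end{definition}

The objectives of \cite{ZLC} are
\[
mtgc=\max_{g}\sum_{i\in G_g}c_i,\qquad magc=\max_g\frac1{|G_g|}\sum_{i\in G_g}c_i .
\]
Let $\OPT$ be the least objective value achievable with $k$ facilities. A mechanism has \emph{ratio} $\alpha$ if its expected objective value is at most $\alpha\cdot\OPT$ on every profile. When a mechanism may open $k'\ge k$ facilities, $\OPT$ still refers to $k$ facilities.

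\subsection{General Group-Fair Objectives}

Both objectives have the form $\|c\|$ for a norm that is \emph{monotone}: $0\le u\le v$ coordinatewise implies $\|u\|\le\|v\|$. Our mechanisms work for any given monotone norm. The \emph{weight} of a set $I$ of locations is
\[
W(I)=\big\|(\mathbf 1[x_i\in I])_{i}\big\| .
\]
For $mtgc$, this is the largest number of members that a single group has in $I$. We write $W(a,b]$ and $W(a,\infty)$ for intervals, and $a\vee b$ for $\max\{a,b\}$. We use three immediate facts.
\begin{itemize}
\item $W$ is monotone and subadditive.
\item If $u\ge0$, and $u_i\ge\delta$ for all agents in $I$, then $\delta W(I)\le\|u\|$.
\item A misreport by an agent at $z$ cannot increase $W(I)$ if $z\in I$, and cannot decrease it if $z\notin I$.
\end{itemize}

\section{Mechanism Design for Two Facilities}

\subsection{The Mechanism}

Fix a probability vector $w$ on the agents such that
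\begin{equation}\label{eq:anchor}
\|\mathbf 1\|\sum_i w_ic_i\le\|c\|\qquad\text{for all }c\ge0 .
\end{equation}
For $mtgc$ and $magc$, take the uniform distribution on a largest group. In general, take $w=v/\|\mathbf 1\|$, where $v$ is a subgradient of the norm at $\mathbf 1$; monotonicity gives $v\ge0$.

The first facility goes to the report of an agent drawn from $w$, called the \emph{anchor}. Translate the line so that this report is $0$. A second facility at $t>0$ lowers the cost of an agent at $z>0$ by $t\,h_z(t)$, where
\begin{equation}\label{eq:h}
h_z(t)=\big(\min\{1,\,2z/t-1\}\big)^+=\int_z^{2z}\mathbf 1[s\ge t]\,\frac{2z}{s^2}\,ds .
\end{equation}
If probability $p$ is placed at $t$, call $pt$ its \emph{moment}. Moving a fixed moment to the right frees probability, and by \eqref{eq:h} the agents beyond its new position are indifferent to the move. Distant agents can therefore be allowed to cause such moves.

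We use one component for each \emph{scale} $j\in\mathbb Z$. It places a moment at a median of the agents beyond a point $e_j$, and moves it to the right if the agents outside a window matter too much. It never places anything to the left of $2e_j$, so agents at or below $e_j$ get nothing from it. This last precaution wastes some probability, which a negative term takes back.

Set
\[
Q=2^8,\qquad \gamma=2^{-6},\qquad H=2^{20},\qquad e_j=Q^j,\qquad b_j=8e_{j+2}.
\]
Let $\xi\in[1,2]$ and $\theta\in[0,1/H]$ be independent and uniform.

\paragraph{Medians.} Define
\[
y_j=\min\{t\ge e_j:\ W(e_j,t]\ge\xi\,W(t,\infty)\}.
\]
The defining inequality holds for all $t\ge y_j$, and $y_j$ is nondecreasing in $j$.

\paragraph{Release points.} For $t\ge b_j$, let $R_j(t)$ be the norm of the vector whose $i$th entry is
\[
|x_i|\ \text{ if }x_i\le e_j,\qquad 0\ \text{ if }e_j<x_i\le t,\qquad x_i-t+e_j\ \text{ if }x_i>t .
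\]
Put $\rho_j(t)=R_j(t)/(e_jW(e_j,t])$, with value $\infty$ if the denominator is $0$. This function is nonincreasing, right-continuous and eventually constant. Let $\eta_j$ be its final value, and let
\[
t_j=\min\{t\ge b_j:\ \rho_j(t)\le1/H\},\qquad \min\emptyset=\infty .
\]
Scale $j$ is \emph{live} if $t_j<\infty$, that is, if $\eta_j\le1/H$. It is \emph{prompt} if $\rho_j(b_j)\le\theta$. A prompt scale has $t_j=b_j$, and
\begin{equation}\label{eq:prompt}
\Pr[j\text{ is not prompt}]=\min\{1,H\rho_j(b_j)\}\ge\min\{1,H\eta_j\}.
\end{equation}
Set $T_j=2e_j$ if $j$ is prompt and $T_j=t_j$ otherwise. The \emph{position} of scale $j$ is $Z_j=y_j\vee T_j$.

\paragraph{Moments.} Define continuous functions $\psi$ and $\mu$ by
\[
\begin{array}{c|ccccc}
u&(0,2]&[2,4]&[4,8]&[8,Q]&[Q,\infty)\\\hline
\psi(u)&1&(4-u)/2&0&0&0\\
\mu(u)&0&\gamma(u-2)/2&\gamma&u/(2Q)&1-Q/(2u)
\end{array}
\]
Let $\psi_j(y)=\psi(y/e_j)$, $\mu_j(y)=\mu(y/e_j)$, and
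\begin{gather*}
q_j=\gamma\psi_j+\mu_j-\mu_{j+1},\\
P_j(y)=(y\vee2e_j)\,q_j(y),\qquad S_j(y)=\gamma\min\{y\vee2e_j,\,8e_j\}.
\end{gather*}
Write $[t]$ for the unit point mass at $t$, with $[\infty]=0$. The \emph{moment measure} is
\begin{equation}\label{eq:nu}
\nu=\sum_{j\in\mathbb Z}\Big(P_j(y_j)\,[Z_j]-\psi_j(y_{j-2})S_j(y_j)\,[Z_j\vee T_{j-2}]\Big).
\end{equation}
Since $y_{j-2}\le y_j$, we have $Z_j\vee T_{j-2}=Z_j\vee Z_{j-2}$. The series converges absolutely, because large scales are not live and the coefficients are $O(e_j)$ by Lemma~\ref{lem:shape} below.

\begin{asm}
Draw the anchor from $w$, open a facility at its report, and take this point as $0$. Let $\lambda^+(dt)=\E_{\xi,\theta}[\nu(dt)]/t$ on $(0,\infty)$, and define $\lambda^-$ on $(-\infty,0)$ by reflection. Draw the second facility from $\lambda^++\lambda^-$. With the remaining probability, open no second facility.
\end{asm}

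We need two lemmas to show that this defines a lottery.

\begin{lemma}\label{lem:shape}
\begin{enumerate}
\item[(a)] $S_j$ and $P_j-S_j$ are nonnegative and nondecreasing, and $P_j=S_j$ on $(0,8e_j]$.
\item[(b)] $P_j(y)=(e_{j+2}-e_{j+1})/2$ for $y\ge e_{j+2}$.
\item[(c)] $dP_j/dy\le2q_j$ wherever the derivative exists.
\item[(d)] $y\mu_j(y)\ge y-e_{j+1}/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
By scaling, let $j=0$. The function $P_0(y)$ equals $2\gamma$ on $(0,2]$, $\gamma y$ on $[2,8]$, $y^2/(2Q)$ on $[8,Q]$, and $y-Q/2$ on $[Q,2Q]$. So (a) and (c) hold on these intervals.

For $y=Qv$ with $v\ge2$, we have $P_0(y)=y-Q/2-y\mu(v)$. Its derivative is $1-\sigma$, where $\sigma=\frac{d}{dv}(v\mu(v))\in[0,1]$. For $v>Q$ we have $\sigma=1$, which gives (b). For $2<v<Q$ we have $\sigma\ge2\mu(v)-2\gamma$, so $1-\sigma\le 3/2-2\mu(v)\le2q_0(y)$. This completes (a) and (c).

Part (d) is trivial for $y\le8$ and is an equality for $y\ge Q$. In between it says $(y-Q)^2\ge0$.
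\end{proof}

\begin{lemma}\label{lem:med}
Suppose that $V=W(e_j,\infty)>0$.
\begin{enumerate}
\item[(a)] $t_i\ge(1-\eta_j)y_j$ for all $i<j$.
\item[(b)] If $j$ is live, then $e_j<y_{j-2}\le y_j\le t_{j-2}$.
\item[(c)] $\E[\mu_j(y_j)-\mu_j(y_{j-1})]\le3Q\eta_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The definition of $\eta_j$ gives, for $i<j$,
\begin{equation}\label{eq:near}
e_iW(e_i,e_j]\le\eta_je_jV .
\end{equation}
If $s<y_j$, then $W(e_j,s]<\xi W(s,\infty)$, where an empty interval has weight $0$. By subadditivity,
\begin{equation}\label{eq:third}
W(s,\infty)\ge V/3\qquad\text{for all }s<y_j .
\end{equation}

(a) Suppose $t_i<y_j$. For every $s\in[t_i,y_j)$,
\[
(s-t_i+e_i)\frac V3\le R_i(t_i)\le\frac{e_iW(e_i,\infty)}H\le(\eta_je_j+e_i)\frac VH .
\]
Since $3/H\le1/2$, letting $s\to y_j$ gives
\begin{equation}\label{eq:wait}
y_j-t_i+e_i/2\le\eta_je_j .
\end{equation}
Now (a) follows from $e_j\le y_j$.

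(b) Here $\eta_je_j\le e_{j-2}/16$. So \eqref{eq:wait} is impossible for $i=j-2$, and $y_j\le t_{j-2}$. Also, \eqref{eq:near} gives $W(e_{j-2},e_j]<V$, so $y_{j-2}>e_j$.

(c) Fix $s$. If $y_{j-1}\le s<y_j$, then
\[
W(e_j,s]<\xi W(s,\infty)\le W(e_j,s]+W(e_{j-1},e_j].
\]
By \eqref{eq:near} and \eqref{eq:third}, this confines $\xi$ to an interval of length at most $3Q\eta_j$. Integrate this probability bound against $d\mu_j(s)$, which has total mass $1$.
\end{proof}

If scale $j+2$ is live, then $y_j>e_{j+2}$, so $P_j(y_j)=(e_{j+2}-e_{j+1})/2\ge(e_j+e_{j+2})/8$. Together with Lemma~\ref{lem:shape}(a), this shows that always
\begin{equation}\label{eq:cover}
P_j(y_j)\ge S_j(y_j)+\mathbf 1[j+2\text{ is live}]\,S_{j+2}(y_{j+2}).
\end{equation}

\begin{proposition}
ASM is well defined: $\lambda^++\lambda^-$ is a nonnegative measure of total mass at most $1$.
\end{proposition}

\begin{proof}
The $j$th negative atom of \eqref{eq:nu} is present only if $j$ is live, and it lies at $Z_j$ or at $Z_{j-2}$. So $\nu\ge0$ by \eqref{eq:cover}.

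Let $x^+$ and $x^-$ be the positive and negative parts of $x$. If $j$ is live, then $\|x^+\|>0$ and $\|x^-\|\le\eta_je_jW(e_j,\infty)\le\|x^+\|/H$. Hence at most one side has a live scale, and it suffices to bound $\lambda^+$.

Multiplying all locations by a power of $Q$ only shifts the indices, so assume that the largest live scale is $2$. Let $M_j$ be the integral of $1/t$ against the $j$th summand of \eqref{eq:nu}. Then
\[
M_j\le P_j(y_j)/Z_j\le q_j(y_j),
\]
and we must show $\E\sum_{j\le2}M_j\le1$. Lemma~\ref{lem:med}(b) gives $e_2<y_0\le y_1\le y_2\le t_0$. The definition of $\eta_1$ gives $\eta_1\le Q\eta_2\le2^{-12}$.

\emph{Negative scales.} For $i<0$, Lemma~\ref{lem:med}(a) gives $t_i\ge(1-\eta_2)e_2>b_i$, so $i$ is not prompt. For $l\in\{1,2\}$, the same lemma and the monotonicity of $P_i$ give $M_i\le q_i(y_l)/(1-\eta_l)$. As $\psi_i(y_l)=0$, the sum telescopes:
\begin{equation}\label{eq:tail}
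\sum_{i<0}M_i\le1-\mu_0(y_l)+2\eta_l .
\end{equation}

\emph{Scale $0$.} If scale $0$ is not prompt, then
\begin{equation}\label{eq:zero}
M_0\le q_0(y)-\gamma\psi_2(y)\qquad\text{for all }y\in(e_2,y_2].
\end{equation}
Indeed, $P_0(y_0)=yq_0(y)$ by Lemma~\ref{lem:shape}(b), and $Z_0\ge t_0\ge y\vee8e_2$. This proves \eqref{eq:zero} for $y\ge4e_2$. For $y<4e_2$ it gives $M_0\le q_0(y)/2$, and here $q_0(y)/2\ge(1-1/Q)/16\ge\gamma$.

\emph{Case 1: $t_0>b_0$.} Scale $0$ is not prompt, so \eqref{eq:zero} applies with $y=y_2$. Also $M_1\le q_1(y_1)\le\mu_1(y_2)-\mu_2(y_1)$.

Let $a=\gamma\psi_2(y_2)+\mu_2(y_2)\ge\gamma$, so that $M_2\le a$. If scale $2$ is not prompt, then $Z_2\ge b_2$ and $M_2\le a/2$. This is immediate for $y_2\le b_2/2$, and otherwise $M_2\le1/16$ and $a\ge1/2$.

Adding these bounds to \eqref{eq:tail} with $l=2$ gives
\[
\sum_jM_j\le1+2\eta_2+\mu_2(y_2)-\mu_2(y_1)-\frac\gamma2\,\mathbf 1[2\text{ is not prompt}].
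\]
By Lemma~\ref{lem:med}(c) and \eqref{eq:prompt}, the expectation is at most $1+770\eta_2-2^{13}\eta_2\le1$.

\emph{Case 2: $t_0=b_0$.} Now $y_0,y_1,y_2\in(e_2,8e_2]$. On this interval $\gamma\psi_2+\mu_2=\gamma$, and $P_2(y_2)=S_2(y_2)\le\gamma Z_2$.

If scale $0$ is prompt, both atoms of scale $2$ lie at $Z_2$, so $M_2\le\gamma(1-\psi_2(y_0))=\mu_2(y_0)$. If it is not, we use $M_2\le\gamma$ and \eqref{eq:zero} with $y=y_0$. In both cases
\[
M_0+M_2\le q_0(y_0)+\mu_2(y_0)\le\mu_0(y_1)-\mu_1(y_0)+\mu_2(y_1).
\]
Next, $q_1(y_1)=\mu_1(y_1)-\mu_2(y_1)\ge1/2-\gamma$. If scale $1$ is not prompt, then $Z_1\ge b_1\ge Qy_1$, so $M_1\le q_1(y_1)-1/4$.

Adding these bounds to \eqref{eq:tail} with $l=1$ gives
\[
\sum_jM_j\le1+2\eta_1+\mu_1(y_1)-\mu_1(y_0)-\tfrac14\,\mathbf 1[1\text{ is not prompt}].
\]
The expectation is at most $1+770\eta_1-\frac14\min\{1,H\eta_1\}$. This is at most $1$ because $\eta_1\le2^{-12}$.
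\end{proof}

\subsection{Strategyproofness}

\begin{proposition}\label{pro:sp}
ASM is strategyproof.
\end{proposition}

\begin{proof}
The identity of the anchor does not depend on the reports, and a truthful agent at the anchor's location has cost $0$. So fix the anchor and, by symmetry, another agent with true location $z>0$. Write $h=h_z$. Facilities to the left of $0$ do not help her, so her expected cost is $z-\E\,\Gamma(y,T)$, where
\begin{equation}\label{eq:gain}
\Gamma(y,T)=\sum_j\Big(P_j(y_j)h(y_j\vee T_j)-\psi_j(y_{j-2})S_j(y_j)h(y_j\vee T_j\vee T_{j-2})\Big).
\end{equation}
Fix $\xi$ and $\theta$, and use primes for quantities computed after she misreports. We prove
\[
\Gamma(y,T)\ge\Gamma(y,T')\ge\Gamma(y',T').
\]
Since $T_j,T_j'\ge2e_j$, the terms with $e_j\ge z$ vanish. We consider only scales with $e_j<z$.

\emph{Step 1: the release points.} For $t\ge b_j\vee z$ she lies in $(e_j,t]$, so $\rho_j'(t)\ge\rho_j(t)$. If $z\le b_j$, this gives $T_j\le T_j'$. If $z>b_j$, then $T_j'\vee z=t_j'\vee z\ge t_j\ge T_j$. In both cases $T_j\le T'_j\vee z$.

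For $s\in(z,2z)$, let $A=\{j:y_j\vee T_j\le s\}$, a set of live scales. By \eqref{eq:h}, $\Gamma(y,T)$ is the integral against $2z\,ds/s^2$ of
\[
\sum_{j\in A}P_j(y_j)-\sum_{j:\ j,\,j-2\in A}\psi_j(y_{j-2})S_j(y_j).
\]
Replacing $T$ by $T'$ can only remove scales from $A$. Removing $j$ loses $P_j(y_j)$ and deletes at most the negative terms with indices $j$ and $j+2$. By \eqref{eq:cover}, the expression does not increase.

\emph{Step 2: the medians.} For $t<z$, the misreport cannot make the inequality defining $y_j$ false. For $t\ge z$, it cannot make it true. Hence $y_j'>y_j$ implies $y_j\ge z$, and $y_j'<y_j$ implies $y_j\le z$.

We change $y$ into $y'$ one coordinate at a time, in decreasing order of $j$. The series \eqref{eq:gain} converges uniformly, so it suffices to show that no single change increases it. As a function of the $j$th coordinate $u$, it equals a constant plus
\[
f(u)=P_j(u)h(u\vee T_j')-\alpha S_j(u)h(u\vee T_j'\vee T_{j-2}')-\beta\psi_{j+2}(u).
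\]
Here $\alpha=\psi_j(y_{j-2})\in[0,1]$, and
\[
\beta=S_{j+2}(y_{j+2}')\,h(y'_{j+2}\vee T'_{j+2}\vee T_j')\in[0,e_{j+2}/8].
\]
The function $f$ is continuous and piecewise smooth.

Suppose $y_j'<y_j\le z$. For $u\le z$ the two factors $h(\cdot)$ are constant, and the first is at least the second. By Lemma~\ref{lem:shape}(a), $f$ is nondecreasing there, so $f(y_j')\le f(y_j)$.

Suppose instead $z\le y_j<y_j'$. We show $df/du\le0$ on $(y_j,y_j')$. If $T_j'\ge2z$, then $f=0$. If $u\ge2z$, then $y'_{j+2}\ge y_j'>2z$, so $\beta=0$ and $f(u)=0$. We may therefore assume $T_j'<2z$ and $z<u<2z$. Then $j$ is live in the misreported profile. Moreover, if $u<4e_{j+2}$, then $T'_j<2z<b_j$, which forces $T_j'=2e_j$. There are three ranges.
\begin{itemize}
\item For $u<2e_j$, the function $f$ is constant.
\item For $2e_j<u<8e_j$, the first term is $\gamma(2z-u)$ and the third is constant. The second is $-\alpha\gamma(2z-u)$ if $u>T'_{j-2}$, and is nonincreasing otherwise. So $df/du\le0$.
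\item For $u>8e_j$, Lemma~\ref{lem:med}(b) gives $t'_{j-2}\ge y_j'>u>b_{j-2}$. Hence $T'_{j-2}=t'_{j-2}>u$, and the second term is constant. If $u>4e_{j+2}$, the third term vanishes and the first is nonincreasing by Lemma~\ref{lem:shape}(b). Otherwise, with $r=2z/u\in(1,2)$,
\[
\frac{df}{du}=(r-1)\frac{dP_j}{du}-r\,q_j(u)-\beta\,\frac{d\psi_{j+2}}{du}.
\]
For $u<2e_{j+2}$, this is at most $(r-2)q_j(u)\le0$ by Lemma~\ref{lem:shape}(c). For $2e_{j+2}<u<4e_{j+2}$, it is at most $-(1-1/Q)/8+1/16<0$ by Lemma~\ref{lem:shape}(b).\qedhere
\end{itemize}
\end{proof}

\subsection{Approximation Ratio}

\begin{theorem}\label{thm:two}
For two facilities on the line and every monotone norm, ASM is strategyproof and has ratio at most $2^{43}$. In particular, this holds for $mtgc$ and $magc$ with any number of groups.
\end{theorem}

\begin{proof}
Strategyproofness is Proposition~\ref{pro:sp}. Take an optimal pair of facilities and move the one nearest to the anchor onto the anchor. Let $c^*$ be the resulting cost vector and $B=\|c^*\|$. The move raises every cost by at most the anchor's cost in the optimal solution, so \eqref{eq:anchor} gives $\E B\le2\,\OPT$.

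Fix the anchor at $0$. By symmetry, let the other facility of this solution be at $z\ge0$. Put $W^*=W(z/2,\infty)$. If the mechanism opens $F\ni0$, then $d(x_i,F)\le c_i^*+\mathbf 1[x_i>z/2]\,d(z,F)$. Its objective value is therefore at most $B+W^*d(z,F)$. We may assume $z>0$ and $W^*>0$.

Take any $\delta>B/W^*$ and set $\Delta=4H\delta$. We claim
\begin{equation}\label{eq:goal}
\E\,d(z,F)\le9Q^2\Delta .
\end{equation}
Letting $\delta\to B/W^*$ then bounds the ratio by $2(1+36Q^2H)<2^{43}$. Since $d(z,F)\le z$, we may assume $z>9Q^2\Delta$.

\emph{The medians are close to $z$.} Let $I=[z-\Delta,z+\Delta]$. Agents in $[4\delta,\infty)\setminus I$ have $c_i^*\ge4\delta$, so this set has weight at most $W^*/4$. Hence $W(I)\ge3W^*/4$. It follows that $y_j\in I$ whenever $4\delta\le e_j\le z/2$.

Call $j$ \emph{good} if $\Delta\le e_j\le z/2$. Good scales exist. For each of them $y_j,y_{j-2}\in I$, because $\Delta/Q^2\ge4\delta$.

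\emph{The positions are close to $z$.} Let $j$ be good and $t\ge b_j\vee(z+\Delta)$. Then $R_j(t)\le B+e_jW(t,\infty)\le B+e_jB/(t-z)$, and so
\[
\rho_j(t)\le2\delta\Big(\frac1{e_j}+\frac1{t-z}\Big)\le\frac1H .
\]
Thus $t_j\le b_j\vee(z+\Delta)$. Consequently $Z_j\le z+\Delta$, unless $b_j>z+\Delta$ and $j$ is not prompt. In that event $Z_j=b_j$, and by \eqref{eq:prompt} the event has probability at most $\frac\Delta2\big(\frac1{e_j}+\frac1{b_j-z}\big)$. As $b_j=8Q^2e_j$,
\begin{equation}\label{eq:late}
\E(Z_j-z)^+\le(4Q^2+2)\Delta .
\end{equation}

\emph{The total moment is close to $z$.} We have $\E\,d(z,F)=z-\E\,\Gamma(y,T)$, with $\Gamma$ as in \eqref{eq:gain}, and every summand of $\Gamma$ is nonnegative. Put $v=z-\Delta$. By Lemma~\ref{lem:shape}(a), the summand of a good scale $j$ is at least $\omega_jh_z(Z_j)$, where
\[
\omega_j=P_j(v)-\psi_j(v)S_j(v)=v\big(\mu_j(v)-\mu_{j+1}(v)\big).
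\]
Let $j_0$ and $j_1$ be the least and greatest good scales. Then $e_{j_0}<Q\Delta$, and $\mu_{j_1+1}(v)=0$ because $v<2e_{j_1+1}$. By Lemma~\ref{lem:shape}(d),
\[
z\ \ge\sum_{j\text{ good}}\omega_j=v\mu_{j_0}(v)\ \ge\ z-\Delta-Q^2\Delta/2 .
\]
Finally, $h_z(t)\ge1-2(t-z)^+/z$. With \eqref{eq:late}, this yields
\[
\E\,\Gamma(y,T)\ge z-\Delta-Q^2\Delta/2-(8Q^2+4)\Delta\ge z-9Q^2\Delta,
\]
which is \eqref{eq:goal}.
\end{proof}

\section{Group Fairness with Many Facilities}

We now let $k$ be arbitrary. We first give a mechanism for ultrametric spaces. We then prove that it is optimal and that nearly the same lower bound holds on the line.

\subsection{Ultrametric Spaces}

A metric is an \emph{ultrametric} if $d(a,c)\le d(a,b)\vee d(b,c)$ for all points $a,b,c$. The balls of a finite ultrametric space form a tree under inclusion. Its root is the whole space and its leaves are the points. The distance between two points is the diameter of the smallest ball containing both.

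For a ball $A$ other than the root, let $\ell(A)$ be the diameter of its parent, and call $\ell(A)W(A)$ its \emph{value}. The root has value $\infty$. No ball has a greater value than its parent.

\begin{pbm}
List the balls by decreasing value, breaking ties by a fixed order in which parents precede children. A ball is \emph{early} if the list up to and including it does not contain $k+1$ pairwise disjoint balls. A ball \emph{passes} if it is early or precedes all its siblings. It is \emph{served} if it and all its ancestors pass. Open a facility at every served leaf.
\end{pbm}

\begin{proposition}
PBM opens at most $k$ facilities and is strategyproof.
\end{proposition}

\begin{proof}
The root is served, and so is the first child of every served ball. Hence a ball contains a facility exactly when it is served.

The early balls form a prefix of the list, so they are closed under taking parents and are all served. At most $k$ of them are minimal under inclusion. If a ball has an early child, then its first child is early, so only its early children pass. If it has none, only its first child passes. Thus each facility lies in a minimal early ball, and each such ball contains one facility.

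Let an agent at $z$ misreport, and let $A$ be a ball containing $z$. The value of $A$ does not rise, and the values of balls avoiding $z$ do not fall. The balls containing $z$ that precede $A$ are always its ancestors. So every ball that preceded $A$ still does. If $A$ passes after the misreport, it therefore passed before. Her cost is the diameter of the smallest served ball containing $z$, so it does not decrease.
\end{proof}

\begin{theorem}\label{thm:ultra}
In every finite ultrametric space and for every monotone norm, PBM has ratio at most $k+1$.
\end{theorem}

\begin{proof}
If all balls are early, every point has a facility. Otherwise let $\tau$ be the value of the first ball that is not early. There are $k+1$ disjoint balls of value at least $\tau$. One of them, $A$, contains no optimal facility, so its agents have optimal cost at least $\ell(A)$. Hence $\OPT\ge\tau$.

Let $F$ be the output. For each optimal facility $p\notin F$, let $A_p$ be the largest unserved ball containing $p$. It is not early, so its value is at most $\tau$. Its parent is served, so all its points are within $\ell(A_p)$ of $F$. An agent $i$ outside $A_p$ has $d(x_i,p)\ge\ell(A_p)\ge d(p,F)$, and therefore $d(x_i,F)\le d(x_i,p)$. Writing $c^*$ for the optimal costs, we obtain
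\[
d(x_i,F)\le c_i^*+\sum_p\ell(A_p)\mathbf 1[x_i\in A_p].
\]
Taking norms bounds the objective by $\OPT+k\tau\le(k+1)\OPT$.
\end{proof}

\subsection{Lower Bounds}

We use the following observation of Lu et al.\ \cite{Lu}.

\begin{lemma}\label{lem:pg}
For a strategyproof mechanism, if $x'$ differs from $x$ only in agents who are located at $z$ in $x$, then $D(z;x')\ge D(z;x)$.
\end{lemma}

\begin{proof}
Change the reports one at a time and apply strategyproofness at each step.
\end{proof}

Our profiles are built in rounds. In each round we find a point that the mechanism serves badly, and we send a small fraction of the agents there onward to create the next round. By Lemma~\ref{lem:pg}, the mechanism can never afterwards improve its service to that point. One group thus accumulates a loss in every round.

\begin{theorem}\label{thm:lb}
Let $k'\ge k\ge1$ and $\varepsilon>0$.
\begin{enumerate}
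\item[(a)] There is a collection of groups of equal size for which every randomized strategyproof mechanism on the line with $k'$ facilities has ratio at least $k-\varepsilon$ against the optimum with $k$ facilities. This holds for both $mtgc$ and $magc$.
\item[(b)] In a suitable finite ultrametric space, the same holds with $k+1-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
For groups of equal size the two objectives are proportional, so we consider $mtgc$.

(a) Let $C$ be a large integer and $J=Ck'$. Define the points
\[
p_{r,a}=(2C)^{(r-1)J+a}\qquad(1\le r\le k,\ 1\le a\le J).
\]
The intervals $(p/C,2p)$ around these points $p$ are pairwise disjoint. There is one group for each string $s\in\{1,\dots,J\}^k$. It has $n_0=(2C)^{kJ}$ agents, who all start at $z_0=0$.

In round $r=1,\dots,k$, the symbols $a_1,\dots,a_{r-1}$ have been chosen. Every group $s$ that begins with these symbols moves $n_0/p_{r,s_r}$ agents from $z_{r-1}$ to $p_{r,s_r}$. These are at most a $1/C$ fraction of its agents at $z_{r-1}$. Call the resulting profile $x^r$.

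At most $k'$ of the $J$ intervals of round $r$ contain a facility. So for some $a_r$, the interval around $z_r=p_{r,a_r}$ contains one with probability at most $1/C$, and
\[
D(z_r;x^r)\ge(1-1/C)^2z_r .
\]

Every agent who moves after round $r$ is at $z_r$ in $x^r$. By Lemma~\ref{lem:pg}, the same bound holds for $D(z_r;x^k)$. In $x^k$, the group $(a_1,\dots,a_k)$ has at least $(1-1/C)n_0/z_r$ agents at each $z_r$, $1\le r\le k$. Its expected total cost is therefore at least $k(1-1/C)^3n_0$.

Now open facilities at $z_0,\dots,z_{k-1}$. In each group, only the agents who took part in the group's last move can have positive cost. They are $n_0/p$ agents at some point $p$, within distance $p$ of $z_0$. So $\OPT\le n_0$, and (a) follows for large $C$.

(b) Keep the points $p_{r,a}$ and replace $0$ by new points $o_1,\dots,o_J$. Give each $o_a$ height $1$ and each $p_{r,a}$ height $p_{r,a}$. Let the distance between distinct points be the larger of their heights. This is an ultrametric.

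Index the groups by strings $(s_0,\dots,s_k)$, and start all $n_0$ agents of group $s$ at $o_{s_0}$. On this profile, some $z_0=o_{a_0}$ holds a facility with probability at most $1/C$, so its expected distance to the facilities is at least $1-1/C$.

Run the same $k$ rounds on the groups with $s_0=a_0$, each time choosing a point $z_r$ that holds a facility with probability at most $1/C$. The group $(a_0,\dots,a_k)$ now has expected cost at least $(1-1/C)^2n_0$ at each of the $k+1$ points $z_0,\dots,z_k$. Facilities at $z_0,\dots,z_{k-1}$ still give every group cost at most $n_0$, including the groups that never move.
\end{proof}

Without extra facilities, far fewer groups are needed.

\begin{theorem}\label{thm:log}
Let $k\ge1$, $m\ge2$, $\varepsilon>0$ and $L=\min\{k,\lfloor\log_2m\rfloor\}$. For $m$ groups of a suitable equal size, every randomized strategyproof mechanism with $k$ facilities on the line has ratio at least $L/2-\varepsilon$ for both $mtgc$ and $magc$.
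\end{theorem}

\begin{proof}
Again consider $mtgc$. Let $C$ be a large integer and $n_0=C^L$. Label the groups with strings $s\in\{0,1\}^L$, using every string. Each group has $k$ fixed agents and $n_0$ mobile agents. Suppose a strategyproof mechanism has finite ratio $\alpha$, and take $\Lambda>6\alpha CLn_0$. The fixed agents of each group stay at $\Lambda,2\Lambda,\dots,k\Lambda$.

In $x^1$, the mobile agents of a group with label $s$ are at $\Lambda+s_1$. In round $r=2,\dots,L$, every group whose label $s$ begins with $a_1,\dots,a_{r-1}$ moves $n_0/C^{r-1}$ mobile agents from $z_{r-1}$ to $r\Lambda+s_rC^{r-1}$. This gives $x^r$. We choose $a_r$ and $z_r=r\Lambda+a_rC^{r-1}$ as follows.

Facilities at $\Lambda,\dots,k\Lambda$ show that $\OPT\le Ln_0$ on $x^r$. By Markov's inequality, with probability at least $1-1/C$ each of these $k$ points has a facility within distance $\Lambda/3$. In that event each has exactly one. The points $r\Lambda$ and $r\Lambda+C^{r-1}$ then use the same facility, and their distances to it sum to at least $C^{r-1}$. So we can choose $a_r\in\{0,1\}$ with
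\[
D(z_r;x^r)\ge(1-1/C)\,C^{r-1}/2 .
\]

By Lemma~\ref{lem:pg}, these bounds persist in $x^L$. There, a group labelled $(a_1,\dots,a_L)$ has expected cost at least $(1-1/C)^2Ln_0/2$.

On the other hand, open facilities at $z_1,\dots,z_L$ and at $r\Lambda$ for $L<r\le k$. In each group, the mobile agents then pay at most $n_0$ in total, and the fixed agents pay at most $\sum_{r\le L}C^{r-1}\le2n_0/C$. Hence
\[
\alpha\ge\frac L2\cdot\frac{(1-1/C)^2}{1+2/C},
\]
which is at least $L/2-\varepsilon$ for large $C$.
\end{proof}

Both proofs bound the expected cost of a single group. They therefore also apply to the weaker goal of minimizing the largest \emph{expected} group cost.

\section{Conclusion}

With two facilities on the line, strategyproofness in expectation costs only a constant factor under any monotone norm, however many groups there are. With $k$ facilities and sufficiently many groups, it costs a factor of at least $k$ on the line, and exactly $k+1$ in the worst case over finite ultrametric spaces.

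The main open question is whether a ratio depending only on $k$, ideally $O(k)$, is achievable on the line for $k\ge3$. It would also be useful to bring the two-facility constant down to a practical size, and to decide whether $O(\log m)$ is achievable when $k$ is large.

\begin{thebibliography}{99}
\bibitem{ANR} Y. Azar, J. Naor and R. Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 1995.
\bibitem{AMS} H. Aziz, S. Mackenzie and M. Suzuki. Anchoring for truthfulness: the random-anchor volume mechanism for multi-facility location. arXiv:2608.16550, 2026.
\bibitem{CLW} H. Chan, J. Lin and C. Wang. Strategyproof mechanisms for Euclidean facility location problems under $L_p$-norm social cost. arXiv:2606.08621, 2026.
\bibitem{FSY} I. Feigenbaum, J. Sethuraman and C. Ye. Approximately optimal mechanisms for strategyproof facility location: minimizing $L_p$ norm of costs. \emph{Mathematics of Operations Research}, 2017.
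\bibitem{FT14} D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. \emph{ACM Transactions on Economics and Computation}, 2014.
\bibitem{FT16} D. Fotakis and C. Tzamos. Strategyproof facility location for concave cost functions. \emph{Algorithmica}, 2016.
\bibitem{GZ} Y. Guo and H. Zhou. Minimizing inequity in facility location games. arXiv:2602.01048, 2026.
\bibitem{Jia} J. Jia. Product gap mechanisms for multi-facility location. arXiv:2608.19633, 2026.
\bibitem{Lu} P. Lu, X. Sun, Y. Wang and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. In \emph{EC}, 2010.
\bibitem{MV} Y. Makarychev and A. Vakilian. Approximation algorithms for socially fair clustering. In \emph{COLT}, 2021.
\bibitem{PT} A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. In \emph{EC}, 2009.
\bibitem{ZLC} H. Zhou, M. Li and H. Chan. Strategyproof mechanisms for group-fair facility location problems. In \emph{IJCAI}, 2022. arXiv:2107.05175.
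\end{thebibliography}

\end{document}
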